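\documentclass[11pt,leqno]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb,enumerate}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem*{rk}{Remark}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\bC}{\mathbb{C}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\bT}{\mathbb{T}}
\newcommand{\f}{\frac}
\newcommand{\ol}{\overline}
\newcommand{\wt}{\widetilde}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{Optimal Measurements for System Identification\\
under Approximability Models\medskip\hrule height 1.2pt}
\author{Claude}
\date{Autonomous unpublished manuscript}

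\begin{document}
\maketitle

\begin{abstract}
This article asks which $m$ linear measurements should be made on a transfer function that is known to lie close to the polynomials of degree less than $n$. In the disc algebra, we determine the smallest factor by which the model error is amplified, over all measurements and all identification algorithms. Up to an absolute additive constant, it equals $(1/\pi)\ln(m/(m-n+1))$, and impulse-response samples achieve it. If only frequency-response samples are allowed, the best placement of the frequencies yields $2/\pi$ instead of $1/\pi$. More generally, the best evaluations at points of modulus at least $r$ yield $(1+r^m)/\pi$.
\end{abstract}

\noindent {\it Key words and phrases:} optimal recovery, experiment design, disc algebra, Landau constants, sampling constants.

\noindent {\it AMS classification:} 93B30, 41A35, 41A44, 30H50.

\section{Background and Motivation}

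A stable linear time-invariant system can be probed in many ways. One may record the beginning of its impulse response, its response at selected frequencies, or its output for a more elaborate input. Each experiment delivers linear measurements of the transfer function, which the worst-case approach of \cite{HJN} combines with a prior model. Ettehad and Foucart \cite{EF} brought the approximability models of \cite{BCDDPW,DPW,DFPW} to this subject: the transfer function is only assumed to lie within distance $\eps$ of the space $\cP_n$ of polynomials of degree less than $n$. The best identification error is then a multiple of $\eps$. In the disc algebra, and for $m$ equispaced frequencies, they found that this multiple has order $1+\ln(m/(m-n+1))$. They left other types of measurements for future study.

Is this logarithm a defect of frequency sampling, or is it imposed by the model? In other words, which $m$ measurements are best, and how much is lost by measuring in the frequency domain? In the Hardy space $\cH_2$, the first $n$ impulse-response samples are plainly best. In the disc algebra, we show that no choice of measurements removes the logarithm, that impulse-response samples are optimal up to an additive constant, and that the best frequency samples are asymptotically twice as bad.

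Two special cases have a long history. The first is $m=n$, where choosing measurements amounts to choosing a projection onto $\cP_n$, see \cite[Section 9]{DPW}. Averaging over rotations shows that the Taylor projection has minimal norm \cite{GM}, and this norm is Landau's constant $(1/\pi)\ln n+\cO(1)$ \cite{Lan}. When $m>n$, the argument breaks down, since averaging does not preserve the number of measurements. Arbitrary functionals were also considered by Shekhtman \cite{She}, but in the opposite situation $m\le n$, where one seeks an element of the subspace that matches the data.

The second case is that of evaluations on the torus. For $m=n$, the roots of unity are optimal, see \cite{BP} and the references therein. The constant $2/\pi$ is familiar from the lower bound of Erd\H{o}s \cite{Erd} on Lebesgue constants, recently localized by Tao \cite{Tao}. For $m>n$, Rakhmanov and Shekhtman \cite{RS} found the logarithmic order for equispaced points, which is the source of the estimate in \cite{EF}. Olevskii and Ulanovskii \cite{OU} then proved that no other points do better by more than a constant factor. Theirs is the closest result to ours. We extend it from evaluations on the torus to all linear measurements, and we obtain the exact leading constant, with a bounded remainder, in both settings. We also treat points inside the disc, where the Rudin--Carleson argument of \cite{EF} is unavailable.

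The article is organized as follows. Section \ref{SecPF} states the design problem and summarizes its solution. Section \ref{SecLin} proves the lower bound for arbitrary measurements, which is our main result. Section \ref{SecPt} proves the lower bound for point evaluations and gives an algorithm matching both bounds. Section \ref{SecConc} lists some questions left open. Two elementary estimates are postponed to an appendix.

\section{Problem Formulation}
\label{SecPF}

The disc algebra $\cA=\cA(\bD)$ consists of the functions that are analytic on the open unit disc $\bD$ and continuous on its closure. We write $\|\cdot\|$ for the uniform norm on the torus $\bT$, $dx$ for the normalized arc length on $\bT$, and $e_\zeta$ for the evaluation at a point $\zeta$. An unknown transfer function $F$ belongs to the model set
\[
\cK_\cA(\eps,\cP_n):=\{F\in\cA:\dist(F,\cP_n)\le\eps\}
\]
and is observed through $\cL(F)=(\ell_1(F),\ldots,\ell_m(F))$, where $\ell_1,\ldots,\ell_m\in\cA^*$. We call $\cL$ a design. Its optimal performance, normalized so as not to depend on $\eps>0$, is
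\[
E(\cL):=\f{1}{\eps}\,\inf_{A:\bC^m\to\cA}\ \sup_{F\in\cK_\cA(\eps,\cP_n)}\|F-A(\cL(F))\|.
\]
This is infinite unless $\ker(\cL)\cap\cP_n=\{0\}$, so we require this condition of every design. In particular, $1\le n\le m$. Throughout, we use the abbreviation
\[
q:=m-n+1.
\]
The compatibility indicators of \cite{EF}, for estimation at $x\in\bT$ and for identification, are the finite quantities
\[
\mu_x(\cL):=\sup_{F\in\ker(\cL)\setminus\{0\}}\f{|F(x)|}{\dist(F,\cP_n)},
\qquad
\mu(\cL):=\sup_{x\in\bT}\mu_x(\cL).
\]
The function $x\mapsto\mu_x(\cL)$ is lower semicontinuous, hence measurable. Two known facts are needed:
\begin{enumerate}[(i)]
\item one has $\mu(\cL)\le E(\cL)\le 2\mu(\cL)$, see \cite{DPW} and \cite[Section 2]{EF};
\item for each $x\in\bT$, there is $a\in\bC^m$ such that $e_x-\sum_{k=1}^m a_k\ell_k$ vanishes on $\cP_n$ and has norm $\mu_x(\cL)$ in $\cA^*$, see \cite{DFPW} and, for complex scalars, \cite[Appendix]{EF}.
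\end{enumerate}
We denote by $\cL_\zeta$ the design made of evaluations at distinct points $\zeta_1,\ldots,\zeta_m$ of the closed disc. Our contribution is the pair of formulas
\begin{align}
\label{Main1}
\inf_{\cL}E(\cL)&=\f{1}{\pi}\ln\Big(\f{m}{m-n+1}\Big)+\cO(1),\\
\label{Main2}
\inf_{r\le|\zeta_1|,\ldots,|\zeta_m|\le1}E(\cL_\zeta)&=\f{1+r^m}{\pi}\ln\Big(\f{m}{m-n+1}\Big)+\cO(1),
\end{align}
whose remainders are bounded uniformly over $1\le n\le m$ and $0<r\le1$. The lower bounds are Theorems \ref{ThmLin} and \ref{ThmPt}. The upper bounds cannot be taken from (i), whose factor $2$ would erase the difference between \eqref{Main1} and \eqref{Main2}. They come from the algorithm of Theorem \ref{ThmAlg}.

\section{Identification from Arbitrary Linear Measurements}
\label{SecLin}

\subsection{Measures that annihilate polynomials}

In view of (ii), we need lower bounds on the norms of functionals that vanish on $\cP_n$. By the Hahn--Banach theorem, such a functional is represented by a complex measure $\nu$ on $\bT$ whose total variation $\|\nu\|$ equals its norm. We shall split this total variation into contributions from the scales $t>0$, using the weight
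\begin{equation}
\label{Weight}
w(t):=\f{1-e^{-nt}}{2\pi\sinh(t/2)},
\qquad\mbox{which satisfies}\quad
\f{(1-e^{-nt})e^{-t/2}}{\pi t}\le w(t)\le\f{1}{\pi}\min\Big\{n,\f1t\Big\}.
\end{equation}
The first inequality below is the lower bound itself. The second says that whatever is not used up by the scales finer than $t$ controls the oscillation of the moments of $\nu$.

\begin{lem}
\label{LemKey}
Given a complex measure $\nu$ on $\bT$ that annihilates $\cP_n$, set
\[
c_j:=\int_\bT z^{n+j}\,d\nu(z),\quad j\ge0,
\qquad\qquad
s(t):=(1-e^{-t})\sum_{j=0}^\infty c_je^{-jt},\quad t>0.
\]
Then
\begin{equation}
\label{KeyA}
\int_0^\infty|s(u)|w(u)\,du\le|\nu|(\bT\setminus\{1\}).
\end{equation}
Moreover, for all $0<t\le1$ and $j\ge0$,
\begin{equation}
\label{KeyB}
|c_j-s(t)|\le4(1+jt)\Big(\|\nu\|-\int_0^t|s(u)|w(u)\,du\Big).
\end{equation}
\end{lem}

\begin{proof}
For $t>0$ and $z\in\bT$, we write $\rho=e^{-t}$, $\eta=\eta(t)=2\sinh(t/2)$, and $\delta=|1-z|$, so that
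$|z-\rho|^2=|1-\rho z|^2=\rho(\eta^2+\delta^2)$. Consider the test function
\[
F_\rho(z):=\f{N(z)}{1-\rho z},
\qquad
N(z):=\f{(z^n-\rho^n)(z-1)}{z-\rho}.
\]
Since $N$ is a polynomial of degree $n$, the function $F_\rho$ differs from $N(1/\rho)/(1-\rho z)$ by an element of $\cP_n$. As $N(1/\rho)=(\rho^{-n}-\rho^n)/(1+\rho)$, we get
\[
\int_\bT F_\rho\,d\nu=N(1/\rho)\sum_{j=0}^\infty c_j\rho^{n+j}=\f{1-\rho^{2n}}{1-\rho^2}\,s(t).
\]
On $\bT$, we also have $|F_\rho|\le(1+\rho^n)\delta/(\rho(\eta^2+\delta^2))$. It follows that
\[
\f{1-e^{-nt}}{2\sinh t}\,|s(t)|\le\int_{\bT\setminus\{1\}}\f{\delta}{\eta(t)^2+\delta^2}\,d|\nu|.
\]
Multiplying by $(2/\pi)\eta'(t)=(2/\pi)\cosh(t/2)$ and integrating yields
\begin{equation}
\label{Arctan}
\int_0^t|s(u)|w(u)\,du\le\f2\pi\int_{\bT\setminus\{1\}}\arctan\Big(\f{\eta(t)}{\delta}\Big)\,d|\nu|.
\end{equation}
We obtain \eqref{KeyA} by letting $t\to\infty$.

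Next, since $1-(2/\pi)\arctan(\eta/\delta)=(2/\pi)\arctan(\delta/\eta)\ge\min\{1,\delta/\eta\}/2$, inequality \eqref{Arctan} gives
\begin{equation}
\label{Slack}
\|\nu\|-\int_0^t|s(u)|w(u)\,du\ge\f12\int_\bT\min\Big\{1,\f\delta\eta\Big\}\,d|\nu|.
\end{equation}
Now $c_j-s(t)$ is the integral of $z^n\big(z^j-(1-\rho)/(1-\rho z)\big)$ against $\nu$. Comparing both terms in the parentheses with $1$, and using $\rho/(1-\rho)\le1/\eta$, we see that
\[
\Big|z^j-\f{1-\rho}{1-\rho z}\Big|
\le\min\Big\{2,\ j\delta+\f{\rho\,\delta}{1-\rho}\Big\}
\le(2+j\eta)\min\Big\{1,\f\delta\eta\Big\}.
\]
Because $\eta\le2t$ when $t\le1$, this and \eqref{Slack} imply \eqref{KeyB}.
\end{proof}

\subsection{A limit on the optimal performance}

The lower bound in \eqref{Main1} holds in a stronger form: it already applies to the estimation of $F(x)$, on average over $x\in\bT$.

\begin{thm}
\label{ThmLin}
For every design $\cL$ made of $m$ continuous linear functionals on $\cA$,
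\[
E(\cL)\ge\mu(\cL)\ge\int_\bT\mu_x(\cL)\,dx\ge\f1\pi\ln\Big(\f{m}{m-n+1}\Big)-11.
\]
\end{thm}

The idea is to apply Lemma \ref{LemKey} at every $x\in\bT$. When $m=n$, the mean of $s(t)$ over $x$ is exactly $1$, which is a form of the classical averaging argument. The extra measurements perturb this mean by the trace of an operator of rank at most $m-n$. We show that the perturbation is small at scales $t\ll1/q$, unless the coarser scales already carry a large total variation. To pass from an $L_1$-bound to an $L_2$-bound along the way, we truncate by an outer function, a standard device in the Banach-space theory of the disc algebra, see e.g.\ \cite{Bou}.

\begin{proof}
Only the last inequality needs to be proved.

\smallskip\noindent
{\em Step 1: choice of error functionals.}
The restrictions of $\ell_1,\ldots,\ell_m$ to $\cP_n$ span the dual of $\cP_n$. After an invertible linear change of the measurements, which does not affect $\ker(\cL)$, we may assume that $\ell_{n+1},\ldots,\ell_m$ vanish on $\cP_n$ and that $\ell_1,\ldots,\ell_n$ are dual to a basis $(V_1,\ldots,V_n)$ of $\cP_n$. The vector $a$ in (ii) then satisfies $a_k=V_k(x)$ for $k\le n$. Hence the continuous function
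\[
\kappa(x):=\min_{b_{n+1},\ldots,b_m\in\bC}\Big\|\sum_{k\le n}V_k(x)\ell_k+\sum_{k>n}b_k\ell_k\Big\|_{\cA^*}
\]
is at most $\mu_x(\cL)+1$. A minimizer at one point remains within $1$ of the minimum at all nearby points. By compactness, there are step functions $b_{n+1},\ldots,b_m$ on $\bT$ such that the functionals
\[
\la_x:=e_x-\sum_{k\le n}V_k(x)\ell_k-\sum_{k>n}b_k(x)\ell_k
\]
satisfy $\|\la_x\|_{\cA^*}\le\kappa(x)+2\le\mu_x(\cL)+3$. They all vanish on $\cP_n$.

We apply Lemma \ref{LemKey} to a measure of minimal norm representing the rotated functional $F\mapsto\la_x(F(\ol{x}\,\cdot))$, and we denote the resulting quantities by $c_j(x)$ and $s(x,t)$. Explicitly, $c_j(x)=\ol{x}^{\,n+j}\la_x(z^{n+j})$, so that
\begin{equation}
\label{Struct}
x^j(1-c_j(x))=\sum_{k\le n}\ell_k(z^{n+j})\,\ol{x}^{\,n}V_k(x)+\sum_{k>n}\ell_k(z^{n+j})\,\ol{x}^{\,n}b_k(x).
\end{equation}
The functions $c_j$ and $s$ are measurable and bounded by $\mu(\cL)+3$, and $s$ is continuous in $t$. We set
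\begin{gather*}
\Delta(x,t):=\mu_x(\cL)+3-\int_0^t|s(x,u)|w(u)\,du,\\
\sigma(t):=\int_\bT|s(x,t)|\,dx,
\qquad
G(t):=\int_\bT\Delta(x,t)\,dx.
\end{gather*}
By \eqref{KeyA}, $\Delta$ is nonnegative. Thus $G$ is continuous on $[0,\infty)$, with
\begin{equation}
\label{PropG}
G\ge0,\qquad G(0)=\int_\bT\mu_x(\cL)\,dx+3,\qquad G'(t)=-\sigma(t)w(t)\quad\mbox{for }t>0.
\end{equation}

\smallskip\noindent
{\em Step 2: estimate at a single scale.}
We claim that
\begin{equation}
\label{Scale}
\sigma(t)\ge1-(qt)^{1/4}\big(3+4G(t)\big),
\qquad 0<t\le1/q.
\end{equation}
Fix such a $t$, and set $\rho:=e^{-t}$, $\theta:=(qt)^{1/4}\le1$, and $g(x):=|s(x,t)|+4\Delta(x,t)$. According to \eqref{KeyB},
\begin{equation}
\label{Env}
|c_j(x)|\le(1+jt)\,g(x),\qquad j\ge0,\quad x\in\bT.
\end{equation}
Let $\Phi\in\cH_\infty$ be the outer function with $|\Phi|=1/(1+\theta g)$ a.e.\ on $\bT$ and $\Phi(0)>0$. It satisfies
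\begin{equation}
\label{Outer}
|\Phi|\le1,\qquad|\Phi|\,g\le\f1\theta,\qquad
\Phi(0)=\exp\Big(-\int_\bT\ln(1+\theta g)\,dx\Big)\ge1-\theta\big(\sigma(t)+4G(t)\big).
\end{equation}
With $P_+$ denoting the orthogonal projector from $L_2(\bT)$ onto $\cH_2$, consider the functions
\[
f_j:=P_+\big(\ol{\Phi}\,x^j(1-c_j)\big),\qquad j\ge0.
\]
By \eqref{Env} and \eqref{Outer},
\begin{equation}
\label{Normf}
\|f_j\|_{L_2}\le1+\f{1+jt}{\theta}\le\f{2+jt}{\theta}\le\f2\theta\,\rho^{-j/2}.
\end{equation}
The first sum in \eqref{Struct} contains only negative frequencies, and this remains true after multiplication by $\ol{\Phi}$. It is therefore annihilated by $P_+$, and all the $f_j$ belong to the space
\[
\cW:=\operatorname{span}\big\{P_+(\ol{\Phi}\,\ol{x}^{\,n}b_k):n<k\le m\big\}\subseteq\cH_2.
\]
The orthogonal projector $P_\cW$ onto this space satisfies $\sum_{j\ge0}\|P_\cW(x^j)\|_{L_2}^2=\dim(\cW)\le q$. Furthermore,
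\[
\int_\bT\ol{\Phi}\,(1-c_j)\,dx=\langle f_j,x^j\rangle=\langle f_j,P_\cW(x^j)\rangle.
\]
We multiply this identity by $(1-\rho)\rho^j$ and sum over $j$. By \eqref{Normf} and the Cauchy--Schwarz inequality,
\[
\Big|\Phi(0)-\int_\bT\ol{\Phi(x)}\,s(x,t)\,dx\Big|
\le\f{2(1-\rho)}{\theta}\sum_{j=0}^\infty\rho^{j/2}\|P_\cW(x^j)\|_{L_2}
\le\f{2\sqrt{q(1-\rho)}}{\theta}\le2\theta.
\]
Together with \eqref{Outer}, this gives $\sigma(t)\ge\Phi(0)-2\theta\ge1-\theta(\sigma(t)+4G(t)+2)$. The claim \eqref{Scale} follows if $\sigma(t)\le1$, and it is obvious otherwise.

\smallskip\noindent
{\em Step 3: integration over the scales.}
Set $H:=G+3/4$ and
\[
\beta(t):=4\int_0^t(qu)^{1/4}w(u)\,du\le\f{16}{\pi}(qt)^{1/4},
\]
where the inequality comes from \eqref{Weight}. By \eqref{PropG} and \eqref{Scale}, we have $H'\le-w+\beta'H$ on $(0,1/q]$, that is, $(He^{-\beta})'\le-we^{-\beta}$. Since $H(1/q)\ge0$ and $e^{-\beta}\ge1-\beta$, integration yields
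\[
H(0)\ge\int_0^{1/q}w(t)\,dt-\int_0^{1/q}\f{16}{\pi}(qt)^{1/4}\f{dt}{\pi t}
=\int_0^{1/q}w(t)\,dt-\f{64}{\pi^2}.
\]
Finally, \eqref{Weight}, the identity $n+q=m+1$, and Frullani's formula $\int_0^\infty(e^{-at}-e^{-bt})\,dt/t=\ln(b/a)$ give
\[
\int_0^{1/q}w(t)\,dt
\ge\int_0^\infty\f{e^{-qt}-e^{-(m+1)t}}{\pi t}\,dt-\int_{1/q}^\infty\f{e^{-qt}}{\pi t}\,dt
\ge\f1\pi\ln\Big(\f mq\Big)-\f{1}{e\pi}.
\]
As $H(0)=\int_\bT\mu_x(\cL)\,dx+15/4$ and $15/4+64/\pi^2+1/(e\pi)<11$, the theorem is proved.
\end{proof}

\begin{rk}
Choosing each measurement in light of the previous outcomes does not help. Indeed, let $\cL$ consist of the functionals selected when all outcomes are zero. An adaptive procedure cannot distinguish $F$ from $-F$ when $F\in\ker(\cL)$, so its worst-case error is at least $\mu(\cL)\,\eps$.
\end{rk}

\begin{rk}
Let $T:\cA\to C(\bT)$ be a bounded operator of rank at most $m$ that reproduces $\cP_n$. For $F\in\ker(T)$ and $V\in\cP_n$, one has $F=(F-V)-T(F-V)$. Theorem \ref{ThmLin} therefore implies that
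\[
\|T\|\ge\f1\pi\ln\Big(\f{m}{m-n+1}\Big)-12.
\]
This extends the lower bound for projections \cite{GM,Lan} to operators of every rank. It is sharp up to the additive constant, by \eqref{NormS} below with $r=0$.
\end{rk}

\section{Identification from Point Evaluations}
\label{SecPt}

\subsection{Evaluations at arbitrary points}

Point evaluations near the torus obey a stronger lower bound. Instead of averaging over $x$, we now work at a point where the nodal polynomial is largest, in keeping with the classical treatment of Lebesgue constants, cf.\ \cite{Erd,Tao}.

\begin{thm}
\label{ThmPt}
Given $0<r\le1$ and distinct points $\zeta_1,\ldots,\zeta_m$ with $r\le|\zeta_k|\le1$ for all $k$,
\[
E(\cL_\zeta)\ge\mu(\cL_\zeta)\ge\f{1+r^m}{\pi}\ln\Big(\f{m}{m-n+1}\Big)-\f12.
\]
\end{thm}

\begin{proof}
Set $\tau:=r^m$ and $Q(u):=\prod_{k=1}^m(1-\zeta_ku)$. After rotating the points, we may assume that $|Q(1)|=\|Q\|$. In particular, no $\zeta_k$ equals $1$. By (ii), some functional $\la=e_1-\sum_ka_ke_{\zeta_k}$ vanishes on $\cP_n$ and has norm at most $\mu(\cL_\zeta)$. For $u\in\bD$, consider the generating function
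\[
\Gamma(u):=\sum_{j=0}^\infty\la(z^j)u^j=\la\Big(\f{1}{1-uz}\Big)=\f{1}{1-u}-\sum_{k=1}^m\f{a_k}{1-\zeta_ku}.
\]
The polynomial $(1-u)Q(u)\Gamma(u)$ has degree at most $m$, is divisible by $u^n$, and equals $Q(1)$ at $u=1$. Hence
\begin{equation}
\label{Gen}
\Gamma(u)=\f{u^n}{1-u}\,\f{Q(1)}{Q(u)}\,R(u)
\qquad\mbox{for some }R\in\cP_q\mbox{ with }R(1)=1.
\end{equation}

\smallskip\noindent
{\em Step 1: removal of the zeros of $R$ from $\bD$.}
Suppose that $R(\alpha)=0$ for some $\alpha\in\bD$. With the Blaschke factor $B(z):=(z-\ol{\alpha})/(1-\alpha z)$, define
\begin{equation}
\label{Flip}
\wt{\la}(F):=\f{\la(BF)}{B(1)}=F(1)-\sum_{k=1}^ma_k\f{B(\zeta_k)}{B(1)}F(\zeta_k).
\end{equation}
The norm of $\wt{\la}$ does not exceed that of $\la$. In view of $\Gamma(\alpha)=0$ and of the identity
\[
\f{B(z)}{1-uz}=\f{1-\ol{\alpha}u}{u-\alpha}\cdot\f{1}{1-uz}-\f{1-|\alpha|^2}{u-\alpha}\cdot\f{1}{1-\alpha z},
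\]
the generating function of $\wt{\la}$ is given by \eqref{Gen} with $R(u)$ replaced by $R(u)(1-\ol{\alpha}u)/(B(1)(u-\alpha))$. The latter is again an element of $\cP_q$ equal to $1$ at $u=1$, and it has one zero fewer in $\bD$. In particular, $\wt{\la}$ still vanishes on $\cP_n$.

Repeating this operation, we may assume that $R$ is a product of at most $q-1$ factors $(1-\xi u)/(1-\xi)$ with $|\xi|\le1$ and $\xi\ne1$. For $0<\rho<1$, we have $|1-\xi\rho|^2-\rho|1-\xi|^2=(1-\rho)(1-\rho|\xi|^2)\ge0$, and so $|R(\rho)|\ge\rho^{(q-1)/2}$. By \eqref{Gen}, the function associated with $\la$ in Lemma \ref{LemKey} is $s(t)=Q(1)R(e^{-t})/Q(e^{-t})$. Thus \eqref{KeyA} and \eqref{Weight} yield
\begin{equation}
\label{LowInt}
\mu(\cL_\zeta)\ge\int_0^\infty|s(t)|w(t)\,dt\ge\int_0^\infty\f{W(t)}{\psi(t)}\,dt,
\end{equation}
where
\[
\psi(t):=\f{|Q(e^{-t})|}{\|Q\|}\in(0,1],
\qquad
W(t):=\f{(1-e^{-nt})e^{-qt/2}}{\pi t}=\f1\pi\int_{q/2}^{q/2+n}e^{-ut}\,du.
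\]
The weight $W$ is decreasing and bounded by $m/\pi$. Moreover, the integrals $J_0:=\int_0^\infty W(t)\,dt$ and $J_1:=\int_0^\infty W(t)e^{-mt}\,dt$ satisfy
\begin{equation}
\label{Js}
J_0-J_1=\f1\pi\ln\Big(\f{m+n+1}{q}\Big)-\f1\pi\ln\Big(1+\f{n}{m+q/2}\Big)\ge\f1\pi\ln\Big(\f mq\Big).
\end{equation}

\smallskip\noindent
{\em Step 2: the mean size of $\psi$.}
The reversed polynomial $Q^*(u):=\prod_{k=1}^m(u-\ol{\zeta_k})$ obeys the classical inequality
\begin{equation}
\label{Classical}
|Q(\rho)|+|Q^*(\rho)|\le(1+\rho^m)\|Q\|,\qquad0\le\rho\le1,
\end{equation}
whose short proof is recalled in the appendix. For $0\le\rho\le r$, we also have
\[
|\rho-\zeta_k|^2-r^2|1-\zeta_k\rho/r^2|^2=(|\zeta_k|^2-r^2)(1-\rho^2/r^2)\ge0,
\]
and hence $|Q^*(\rho)|\ge\tau|Q(\rho/r^2)|$. With $h:=2\ln(1/r)$, we deduce that
\[
\psi(t)+\tau\psi(t-h)\le1+e^{-mt},\qquad t\ge h.
\]
Using this inequality, the bound $\psi\le1$, and the monotonicity of $W$, we obtain
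\begin{align*}
(1+\tau)\int_0^\infty W\psi
&=\int_h^\infty W(t)\big[\psi(t)+\tau\psi(t-h)\big]dt+\int_0^hW\psi\\
&\qquad+\tau\int_0^\infty\big[W(t)-W(t+h)\big]\psi(t)\,dt\\
&\le J_0+J_1+\tau\int_0^hW
\ \le\ J_0+J_1+\f2\pi\,\tau\ln\Big(\f1\tau\Big).
\end{align*}
Since $1/\psi\ge2(1+\tau)-(1+\tau)^2\psi$, it follows from this and from \eqref{Js} that
\begin{equation}
\label{Final}
\int_0^\infty\f{W(t)}{\psi(t)}\,dt\ge\f{1+\tau}{\pi}\Big[\ln\Big(\f mq\Big)-2\tau\ln\Big(\f1\tau\Big)\Big].
\end{equation}
We conclude with \eqref{LowInt}, noting that $\tau\ln(1/\tau)\le1/e$ and $4/(e\pi)<1/2$.
\end{proof}

On the torus, the same argument gives the estimate of \cite{OU} with its best constant and with no remainder.

\begin{cor}
For any distinct points $\zeta_1,\ldots,\zeta_m\in\bT$ and any $n\le m$,
\[
\sup_{V\in\cP_n\setminus\{0\}}\f{\|V\|}{\max_k|V(\zeta_k)|}\ge\f2\pi\ln\Big(\f{m}{m-n+1}\Big).
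\]
\end{cor}

\begin{proof}
Let $K$ denote the supremum. By the Hahn--Banach theorem, the previous proof can be started from a functional $\la$ with $\sum_k|a_k|\le K$. The operation \eqref{Flip} does not change the $|a_k|$. Applying \eqref{KeyA} to the measure with mass $1$ at the point $1$ and mass $-a_k$ at $\zeta_k$, we obtain \eqref{LowInt} with $K$ in place of $\mu(\cL_\zeta)$. It remains to invoke \eqref{Final} with $\tau=1$.
\end{proof}

\begin{rk}
The constant $2/\pi$ persists for mixed designs. Suppose that $\cL$ consists of the first $j<n$ Taylor coefficients and of evaluations at $m-j$ points of $\bT$. If $F$ vanishes at these points, then $z^jF\in\ker(\cL)$ and $\dist(z^jF,\cP_n)\le\dist(F,\cP_{n-j})$. Theorem \ref{ThmPt} thus gives $\mu(\cL)\ge(2/\pi)\ln((m-j)/q)-1/2$. Spending any fixed proportion of the measurements on frequency samples is therefore enough to double the leading term.
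\end{rk}

\subsection{Evaluations at equispaced points and optimal designs}

For $0<r\le1$, let $\cL_r$ consist of the evaluations at the points $r\exp(i2\pi k/m)$, $k=1,\ldots,m$. We let $\cL_0$ consist of the first $m$ Taylor coefficients, i.e., of the first $m$ samples of the impulse response. In all cases, we set $\tau:=r^m$. The data $\cL_r(F)$ determine the polynomial $I_m(F)\in\cP_m$ that interpolates $F$ at the zeros of $z^m-\tau$, counted with multiplicity. They also determine $I_m(VF)=I_m(VI_m(F))$ for every polynomial $V$. With
\[
D_N(z):=\f{1+z+\cdots+z^{N-1}}{N},
\]
we can therefore compute from the data the trigonometric polynomial
\[
S(F)(x):=I_m\big(D_q(\ol{x}\,\cdot)\,F\big)(x),\qquad x\in\bT.
\]
For $r=0$ and $r=1$, this is a de la Vall\'ee Poussin mean and its discrete version, for which logarithmic estimates are classical. When $r>0$, the function $S(F)$ need not be analytic. We correct this in a second stage, following the pattern of the algorithms in \cite{HJN}.

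\begin{thm}
\label{ThmAlg}
Given $0\le r\le1$, let $A(\cL_r(F))$ be a best uniform approximant to $S(F)$ from $\cP_m$. Then, for all $F\in\cA$,
\[
\|F-A(\cL_r(F))\|\le\Big[\f{1+r^m}{\pi}\ln\Big(\f{m}{m-n+1}\Big)+8\Big]\dist(F,\cP_n).
\]
\end{thm}

\begin{proof}
Let $\gamma$ be the probability measure on $\bT$ with density $(1-\tau^2)/|z^m-\tau|^2$ if $\tau<1$, and the uniform measure on the $m$th roots of unity if $\tau=1$. It is invariant under the rotation of angle $2\pi/m$. Its moment of order $jm$ is $\tau^{|j|}$ for every integer $j$, and its other moments vanish. In particular, for $x\in\bT$,
\begin{equation}
\label{Fejer}
\int_\bT N|D_N(\ol{x}z)|^2\,d\gamma(z)=1,\qquad1\le N\le m.
\end{equation}
We rely on two identities, valid for all $U\in\cA$ and $x\in\bT$:
\begin{align}
\label{Id1}
I_m(U)(x)&=\int_\bT U(z)\,m\,\ol{D_m(\ol{x}z)}\,d\gamma(z),\\
\label{Id2}
I_m\big((\cdot-x)U\big)(x)&=(\tau-x^m)\int_\bT U(z)\,\ol{z}^{\,m-1}\,d\gamma(z).
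\end{align}
Both sides of \eqref{Id1} equal $\tau^jx^l$ when $U(z)=z^{l+jm}$ with $0\le l<m$ and $j\ge0$, and the general case follows by density. For \eqref{Id2}, note that $I_m((\cdot-x)U)(z)=(z-x)I_m(U)(z)-c\,(z^m-\tau)$, where $c$ is the coefficient of $z^{m-1}$ in $I_m(U)$. By \eqref{Id1}, $c$ is the integral appearing in \eqref{Id2}.

We first bound $S(F)(x)$. To this end, we decompose $U(z):=D_q(\ol{x}z)F(z)$ as
\[
U(z)=U(z)D_m(\ol{x}z)+(z-x)\,U(z)\f{1-D_m(\ol{x}z)}{z-x},
\]
where the last fraction is a polynomial in $z$. Applying \eqref{Id1} and \eqref{Fejer} to the first term and \eqref{Id2} to the second, we get
\[
|S(F)(x)|\le\|F\|+(1+\tau)\|F\|\int_\bT\f{|D_q(\ol{x}z)|\,|1-D_m(\ol{x}z)|}{|z-x|}\,d\gamma(z).
\]
An elementary computation, carried out in the appendix, shows that
\begin{equation}
\label{Calculus}
\int_\bT\f{|D_q(\ol{x}z)|\,|1-D_m(\ol{x}z)|}{|z-x|}\,d\gamma(z)\le\f1\pi\ln\Big(\f mq\Big)+\f52.
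\end{equation}
Consequently,
\begin{equation}
\label{NormS}
\|S(F)\|\le\Big[\f{1+\tau}{\pi}\ln\Big(\f mq\Big)+6\Big]\|F\|.
\end{equation}

Next, we show that the second stage costs little. By \eqref{Id1},
\[
S(F)(x)=\int_\bT F(z)\,q|D_q(\ol{x}z)|^2\,d\gamma(z)+\int_\bT F(z)D_q(\ol{x}z)\sum_{l=q}^{m-1}(x\ol{z})^l\,d\gamma(z).
\]
The first integral is at most $\|F\|$ in modulus by \eqref{Fejer}, and the second is a linear combination of $x,\ldots,x^{m-1}$. Hence
\begin{equation}
\label{NearAn}
\dist(S(F),\cP_m)\le\|F\|.
\end{equation}

Finally, let $V$ be a best approximant to $F$ from $\cP_n$. Since $D_q(\ol{x}\,\cdot)V\in\cP_m$ and $D_q(1)=1$, we have $S(V)=V$. Therefore
\[
\|F-A(\cL_r(F))\|\le\|F-V\|+\|S(F-V)\|+\dist(S(F-V),\cP_m),
\]
and the result follows from \eqref{NormS} and \eqref{NearAn} applied to $F-V$.
\end{proof}

We can now answer the design question. Because the remainders are bounded, the answer also determines, up to a constant factor, how much oversampling a prescribed performance requires.

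\begin{cor}
For all $1\le n\le m$ and $0<r\le1$,
\begin{gather*}
\f1\pi\ln\Big(\f mq\Big)-11\le\inf_\cL E(\cL)\le E(\cL_0)\le\f1\pi\ln\Big(\f mq\Big)+8,\\
\f{1+r^m}{\pi}\ln\Big(\f mq\Big)-\f12\le\inf_{r\le|\zeta_k|\le1}E(\cL_\zeta)\le E(\cL_r)\le\f{1+r^m}{\pi}\ln\Big(\f mq\Big)+8,
\end{gather*}
and the same inequalities hold with $\mu$ in place of $E$. For $K\ge9$, the least number $m$ of measurements with which $E(\cL)\le K$ can be achieved satisfies, with absolute implied constants,
\[
m-n+1\asymp
\begin{cases}
1+ne^{-\pi K}&\mbox{for arbitrary linear measurements},\\
1+ne^{-\pi K/2}&\mbox{for evaluations on the torus}.
\end{cases}
\]
\end{cor}

\begin{proof}
The inequalities combine (i) with Theorems \ref{ThmLin}, \ref{ThmPt}, and \ref{ThmAlg}. For the last statement, let $c=\pi$ in the first case and $c=\pi/2$ in the second, and note that $m/q=1+(n-1)/q$. The lower bounds show that $(n-1)/q\le e^{c(K+11)}$ is necessary, as is $q\ge1$. Since $e^{c(K-8)}\ge2$, the upper bounds show that $(n-1)/q\le e^{c(K-8)}/2$ is sufficient.
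\end{proof}

\section{Conclusion}
\label{SecConc}

We have treated the measurements, and not only the algorithm, as the unknown in the identification problem of \cite{EF}. The logarithm found there belongs to the model, but half of its coefficient is due to measuring in the frequency domain. The passage from $2/\pi$ to $1/\pi$ takes place at a distance of order $1/m$ from the torus. Several questions remain.

\smallskip
{\em Exact optimality.}
Our additive constants have not been optimized. The results separate the designs when $m/n$ is close to $1$, which is the only regime where their performance is unbounded. They do not decide whether $\cL_0$ exactly minimizes $\mu(\cL)$ when $m>n$.

\smallskip
{\em Rational models.}
Spaces of rational functions with prescribed poles are often preferred to $\cP_n$. Theorem \ref{ThmLin} exploits the rotation invariance of $\cP_n$, and it is unclear how the optimal performance depends on a general set of poles.

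\smallskip
{\em Inaccurate data.}
The lower bounds remain valid when the data carry bounded errors, but the best design should then depend on how the errors are modeled.

\section*{Appendix: Proofs of Auxiliary Estimates}

We establish here the two inequalities that were used without proof in Section \ref{SecPt}.

\begin{proof}[Justification of \eqref{Classical}]
Let $c\in\bC$ satisfy $|c|>\|Q\|$. Since $Q^*(u)=u^m\ol{Q(u)}$ on $\bT$, the function $(Q^*(u)-\ol{c}u^m)/(Q(u)-c)$ is unimodular on $\bT$. It is also analytic on the closed disc, so its modulus at $\rho$ is at most $1$. Taking $c$ with the same argument as $Q(\rho)$, we obtain
\[
|Q^*(\rho)|-|c|\rho^m\le|Q(\rho)-c|=|c|-|Q(\rho)|.
\]
It remains to let $|c|$ decrease to $\|Q\|$.
\end{proof}

\begin{proof}[Justification of \eqref{Calculus}]
With $\delta=|z-x|$, we have $|D_N(\ol{x}z)|\le\min\{1,2/(N\delta)\}$ and $|1-D_m(\ol{x}z)|\le m\delta/2$. The integrand is thus bounded by
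\[
\chi(\delta):=\min\Big\{\f m2,\ \f1\delta+\f{2}{m\delta^2}\Big\}\,\min\Big\{1,\ \f{2}{q\delta}\Big\}.
\]
The function $\chi$ is nonincreasing and satisfies $\chi(\delta)\le\min\{m/2,2/\delta\}$, as well as
\[
\int_0^2\chi(\delta)\,d\delta
\le\int_0^{2/m}\f m2\,d\delta+\int_{2/m}^\infty\f{2\,d\delta}{m\delta^2}
+\int_{2/m}^{2/q}\f{d\delta}{\delta}+\int_{2/q}^\infty\f{2\,d\delta}{q\delta^2}
=\ln\Big(\f mq\Big)+3.
\]
Write $\delta=2\sin(\varphi/2)$ with $\varphi\in[0,\pi]$, so that $d\varphi=d\delta+(1-\cos(\varphi/2))\,d\varphi$. Then
\[
\int_0^\pi\chi(2\sin(\varphi/2))\,d\varphi
\le\int_0^2\chi(\delta)\,d\delta+\int_0^\pi\tan(\varphi/4)\,d\varphi
\le\ln\Big(\f mq\Big)+3+2\ln2.
\]
By the rotation invariance of $\gamma$, it is enough to bound the average of $\chi(|z-x|)$ over an arbitrary set of $m$ equispaced points $z\in\bT$. On each of the two half-circles joining $x$ to $-x$, the value at the point nearest to $x$ is at most $m/2$. The value at any other point is at most the mean of $\chi(|z-x|)$ over the preceding arc of angle $2\pi/m$. The average is therefore at most
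\[
1+\f1\pi\int_0^\pi\chi(2\sin(\varphi/2))\,d\varphi
\le\f1\pi\ln\Big(\f mq\Big)+1+\f{3+2\ln2}{\pi}
\le\f1\pi\ln\Big(\f mq\Big)+\f52.
\qedhere
\]
\end{proof}

\end{document}
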